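# A Short Proof of the Performance Guarantee for Revenue Management with Markov-Modulated Demands

Claude

*Autonomous unpublished manuscript*

Li, Rusmevichientong, Topaloglu and Zhang (2025) derive a policy for network revenue management from a history-dependent fluid approximation and bound its optimality gap. Demand in their model is driven by an exogenous finite Markov chain. Every state has probability at least $\epsilon$ in every stage, and every transition contracts total variation distance by a factor of $1-\alpha$. We give a short, self-contained proof of their guarantee, for the same policy and under the same assumptions. A single telescoping identity replaces their martingale argument and treats the randomness of the chain and of the customers together. The resulting bound is somewhat stronger, as the factor $32/(\epsilon^2\alpha^2)$ in their guarantee becomes $1/(\epsilon\alpha)$.

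## 1. Introduction

A policy that follows a slightly scaled-down fluid solution collects nearly the fluid revenue, provided that it rarely runs out of capacity. With independent customers, the Chernoff bound shows that it rarely does. With Markov-modulated demands, two difficulties arise. The sales are dependent, and the probability of running out must be bounded conditional on the recent states of the chain.

Li et al. (2025) overcome both difficulties in their main result, Theorem 4.1. Their argument takes five lemmas. They remove the randomness of the customers with a Bernoulli moment generating function bound (Lemma B.1). They show that the remaining function of the chain satisfies an average Lipschitz condition (Lemma 5.1), bound the sum of the squared Lipschitz constants (Lemma 5.2), and prove a martingale inequality from Hoeffding's lemma (Lemma A.1). Finally, they combine these estimates, once for the early stages and once for the late stages (Lemma 5.3).

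**Main Contributions:** We prove the whole theorem, including the upper bound property of the fluid approximation, without quoting any concentration or mixing result.

*Tail Bound by Telescoping:* We write the exponential of the capacity consumption as the sum of its increments. These increments are nonnegative, so a one-sided bound on conditional means controls all the covariances that appear. This gives one inequality for one scalar, and both terms in the minimum in the performance guarantee can be read off from it. No martingale or Lipschitz condition is needed, and there is no separate step for the customers.

*Conditioning on the Future:* We extend each window of the history to the end of the selling horizon. By the Markov property, this changes none of the conditional expectations that we use. The extended windows are nested, so the identities that relate different windows become instances of the tower property.

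**Related Literature:** Policies based on fluid approximations for network problems go back to Gallego and van Ryzin (1997). For Markovian arrivals, Jiang (2023) obtains a guarantee of $1/(1+L)$ when each product uses at most $L$ resources. The closest work is Li et al. (2025), which contains the only earlier proof of the theorem that we know. The model, the linear program and the policy are theirs. We keep their construction for the upper bound and their reduction to exhaustion probabilities, which is standard; see Feng et al. (2024). We also keep their idea of reading the chain backward in time at the cost of a factor $1/\epsilon$.

Tail bounds of the kind in our Lemma 5.1 are well established, and our contribution is a short derivation of the form needed here. Samson (2000) obtains Bernstein-type bounds for uniformly mixing processes through information inequalities. Chung et al. (2012) and Saks et al. (2026) give multiplicative Chernoff bounds for time-homogeneous chains. Lezaud (1998) bounds moment generating functions through a recursion, which Zanetti (2026) extends to inhomogeneous chains. The device of splitting a covariance along the increments of a function of the partial sums comes from the theory of weak dependence; see Rio (2017). We also use the contraction estimate of Dobrushin (1956) and the Grüss covariance inequality, and we include their one-line proofs.

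**Outline:** Section 2 describes the model. Section 3 gives the fluid approximation and its upper bound property. Section 4 states the guarantee, Section 5 proves it, and Section 6 concludes.

## 2. Problem Formulation

Resource $i\in\mathcal L$ has a positive integer capacity $c_i$. A sale of product $j\in\mathcal J$ earns $f_j\ge0$ and consumes $a_{ij}\in\{0,1\}$ units of resource $i$. Write $c_{\min}=\min_i c_i$ and $L=\max_j\sum_i a_{ij}\ge1$.

The selling horizon has $K$ stages of $T$ periods each. The state $X_k$ of an exogenous Markov chain on a finite set $\mathcal X$ is revealed at the start of stage $k$. In period $t$ of this stage there is at most one request, and it is for product $j$ with probability $\lambda^t_{jk}(X_k)$. Requests are accepted or rejected on arrival, subject to the capacities. Let $\mathsf{opt}$ be the largest expected revenue of a nonanticipating policy. We take $\mathsf{opt}>0$, so that ratios are defined.

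The transition matrices $P_k$ may depend on the stage. As in Li et al. (2025), there are $\epsilon,\alpha\in(0,1]$ such that, for all $k$ and all $s,s'\in\mathcal X$,

$$\mathbb P\{X_k=s\}\ge\epsilon,\qquad \frac12\sum_{u\in\mathcal X}|P_k(s,u)-P_k(s',u)|\le1-\alpha .$$

We attach to each period a *seed*, consisting of two independent uniform random variables. The first, together with the current state, generates the request. The second is the coin of a randomized policy. The seeds are independent of one another and of the chain.

Let $\mathcal G_r$ be the $\sigma$-field generated by $X_r,\ldots,X_K$, so that $\mathcal G_1\supseteq\cdots\supseteq\mathcal G_K$. For $r\le k$, given $X_r,\ldots,X_k$, the states after stage $k$ are independent of the earlier states and the seeds. Hence, for every bounded function $Y$ of $X_1,\ldots,X_k$ and the seeds,

$$\mathbb E\{Y\mid X_r,\ldots,X_k\}=\mathbb E\{Y\mid\mathcal G_r\}.\tag{1}$$

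## 3. History-Dependent Fluid Approximation

Fix $\theta\in\{1,\ldots,K\}$. The history in stage $k$ is $\mathbf X_k^\theta=(X_{h_k},\ldots,X_k)$, where $h_k=\max\{1,k-\theta+1\}$. The fluid approximation has a variable $y^t_{jk}(\mathbf s)$ for each product, period, stage and possible value $\mathbf s$ of this history. Writing $y^t_{jk}$ for the random variable $y^t_{jk}(\mathbf X_k^\theta)$, the linear program is

$$\begin{aligned}
Z^\theta_{\mathsf{LP}}=\max\ \ &\sum_{k,t,j}f_j\,\mathbb E\{y^t_{jk}\}\\
\text{st}\ \ &\mathbb E\Big\{\sum_{\ell\le k}\sum_{t,j}a_{ij}\,y^t_{j\ell}\ \Big|\ \mathcal G_{h_k}\Big\}\le c_i&&\forall\, i,k\\
&0\le y^t_{jk}\le\lambda^t_{jk}(X_k)&&\forall\, j,t,k,
\end{aligned}\tag{2}$$

where the constraints hold with probability one. Li et al. (2025) condition on $\mathbf X^\theta_k$ in the first constraint, which is equivalent by (1).

**Proposition 3.1 (Upper Bound)** *We have $Z^\theta_{\mathsf{LP}}\ge\mathsf{opt}$.*

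*Proof:* Let $Y^t_{jk}$ indicate that an optimal policy sells product $j$ in period $t$ of stage $k$. Set $y^t_{jk}=\mathbb E\{Y^t_{jk}\mid\mathbf X^\theta_k\}$, which equals $\mathbb E\{Y^t_{jk}\mid\mathcal G_{h_k}\}$ by (1). This solution has objective value $\mathsf{opt}$. It satisfies the second constraint because a sale requires a request. Since $h_\ell\le h_k$ for $\ell\le k$, the tower property turns the left side of the first constraint into $\mathbb E\{\sum_{\ell\le k}\sum_{t,j}a_{ij}Y^t_{j\ell}\mid\mathcal G_{h_k}\}$, which is at most $c_i$. ■

## 4. Approximate Policy

Let $\overline y$ be any optimal solution to (2), and let $\gamma\in(0,1)$ be a tuning parameter. Set

$$r_k=\min\{k,\ K-\theta+1\}.$$

This sequence is nondecreasing and satisfies $h_k\le r_k\le k$.

When product $j$ is requested in period $t$ of stage $k$, the policy makes a *tentative sale* with probability

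$$\gamma\,\mathbb E\{\overline y^t_{jk}\mid X_{r_k},\ldots,X_k\}\big/\lambda^t_{jk}(X_k).$$

A tentative sale becomes a sale unless a resource used by the product is exhausted. This is the policy of Li et al. (2025), whose aggregation duration is $\sigma_k=k-r_k+1$. Let $\mathsf{APX}^\theta$ be its total expected revenue, and set

$$\kappa^\theta=\frac{T}{\epsilon\alpha}\,\min\{(K-\theta)\,T,\ c_{\min}\}.$$

**Theorem 4.1 (Performance Guarantee)** *Under the assumptions of Section 2, for every $\theta\in\{1,\ldots,K\}$, there is a $\gamma\in(0,1)$ for which*

$$\frac{\mathsf{APX}^\theta}{\mathsf{opt}}\ \ge\ \frac{\mathsf{APX}^\theta}{Z^\theta_{\mathsf{LP}}}\ \ge\ 1-\sqrt{\frac{2\,(\kappa^\theta+c_{\min})\log c_{\min}}{c_{\min}^2}}-\frac{L}{c_{\min}}.$$

Theorem 4.1 of Li et al. (2025) is the same statement with $4(\nu^\theta+c_{\min})$ in place of $2(\kappa^\theta+c_{\min})$, where $\nu^\theta=\frac{32}{\epsilon\alpha}\kappa^\theta\ge\kappa^\theta$. The theorem above therefore implies theirs.

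## 5. Proof of the Performance Guarantee

We reduce the theorem to a tail bound for the tentative sales, prove a general tail bound, and apply it with time reversed.

**Reduction to the Exhaustion Probabilities:**

Let $B^t_{jk}$ indicate a tentative sale of product $j$ in period $t$ of stage $k$. It is a function of $X_{r_k},\ldots,X_k$ and the seed of that period. By the definition of the policy and (1),

$$\mathbb E\{B^t_{jk}\mid\mathcal G_{r_k}\}=\gamma\,\mathbb E\{\overline y^t_{jk}\mid\mathcal G_{r_k}\}.\tag{3}$$

Let $W_{ik}=\sum_{\ell\le k}\sum_{t,j}a_{ij}B^t_{j\ell}$ count the tentative sales through stage $k$ that use resource $i$. For $\ell\le k$, both $r_\ell$ and $h_k$ are at most $r_k$. Applying the tower property to (3) and to the first constraint in (2) therefore gives

$$\mathbb E\{W_{ik}\mid\mathcal G_{r_k}\}=\gamma\,\mathbb E\Big\{\sum_{\ell\le k}\sum_{t,j}a_{ij}\,\overline y^t_{j\ell}\ \Big|\ \mathcal G_{r_k}\Big\}\le\gamma\,c_i.\tag{4}$$

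Suppose that $\mathbb P\{W_{ik}\ge c_i\mid\mathcal G_{r_k}\}\le\beta$ for all $i$ and $k$. Let $F$ be the event that some resource used by product $j$ is exhausted at the start of period $t$ of stage $k$. Such a resource $i$ has $W_{ik}\ge c_i$, so $\mathbb P\{F\mid\mathcal G_{r_k}\}\le L\beta$.

The event $F$ is determined by the chain and the earlier seeds. Given $\mathcal G_{r_k}$, the variable $B^t_{jk}$ depends only on the current seed, so it is conditionally independent of $F$. By (3), product $j$ is thus sold in this period with probability at least $(1-L\beta)\,\gamma\,\mathbb E\{\overline y^t_{jk}\}$. Multiplying by $f_j$ and summing yields

$$\mathsf{APX}^\theta\ge\gamma\,(1-L\beta)\,Z^\theta_{\mathsf{LP}}.\tag{5}$$

**Tail Bound by Telescoping:**

In the next lemma, $\rho_{qp}$ limits how much the first $q$ terms of a sequence can raise the mean of the $p$-th term.

**Lemma 5.1 (Tail Bound)** *Let $U_1,\ldots,U_N$ be Bernoulli random variables whose sum $W$ satisfies $\mathbb E\{W\}\le\gamma c$, where $c>0$ and $\gamma\in(0,1)$. Suppose that there are constants $\rho_{qp}\ge0$ with*

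$$\mathbb E\{U_p\mid U_1,\ldots,U_q\}\le\mathbb E\{U_p\}+\rho_{qp}\qquad\text{for all } q<p.\tag{6}$$

*Suppose also that $\sum_{p>q}\rho_{qp}$ is at most $D$ for every $q$, and is nonzero for at most $n$ values of $q$. Then, with $b=D\min\{n/c,1\}$,*

$$\mathbb P\{W\ge c\}\le\exp\Big(-\frac{(1-\gamma)^2\,c}{2+4b}\Big).$$

*Proof:* Set $x=(1-\gamma)/(1+2b)$ and $M_p=(1+x)^{U_1+\cdots+U_p}$, with $M_0=1$. Define

$$w_p=\frac{\mathbb E\{U_pM_{p-1}\}}{\mathbb E\{M_{p-1}\}}\in[0,1],\qquad S=\sum_{p=1}^N w_p .$$

Since $M_p=M_{p-1}+x\,U_pM_{p-1}$, we have $\mathbb E\{M_N\}=\prod_p(1+xw_p)\le e^{xS}$.

To bound $S$, telescope $M_{p-1}=1+x\sum_{q<p}U_qM_{q-1}$. The $q$-th summand is a nonnegative function of $U_1,\ldots,U_q$, and its mean is $w_q\,\mathbb E\{M_{q-1}\}\le w_q\,\mathbb E\{M_{p-1}\}$. By (6), its covariance with $U_p$ is at most $\rho_{qp}$ times this mean. Hence

$$w_p-\mathbb E\{U_p\}=\frac{\operatorname{Cov}(U_p,M_{p-1})}{\mathbb E\{M_{p-1}\}}\le x\sum_{q<p}\rho_{qp}\,w_q .$$

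Sum over $p$. Any $n$ of the $w_q$ add up to at most $\min\{n,S\}$, so

$$S\le\gamma c+xD\min\{n,S\}\le(\gamma+xb)\max\{c,S\}.$$

Because $\gamma+xb<1$, the maximum must be $c$, and so $S\le(\gamma+xb)\,c$. The Markov inequality and $\log(1+x)\ge x-x^2/2$ now give

$$\mathbb P\{W\ge c\}\le\frac{e^{xS}}{(1+x)^c}\le\exp\Big(-c\,\big[(1-\gamma)\,x-(b+\tfrac12)\,x^2\big]\Big)=\exp\Big(-\frac{(1-\gamma)^2\,c}{2+4b}\Big).\quad■$$

**Application in Reverse Time:**

We need one estimate on the chain. If $v\le\ell$ and $U$ is a $\{0,1\}$-valued function of $X_v$ and the seeds, then

$$\big|\mathbb E\{U\mid\mathcal G_\ell\}-\mathbb E\{U\}\big|\le\frac{(1-\alpha)^{\ell-v}}{4\epsilon}.\tag{7}$$

To see this, call $\max g-\min g$ the range of a function $g$ on $\mathcal X$. Centering $g$ at the midpoint of its extreme values in $\sum_u[P_k(s,u)-P_k(s',u)]\,g(u)$ shows that the range of $P_kg$ is at most $1-\alpha$ times that of $g$. Thus, for fixed $s$, the function $g(u)=\mathbb P\{X_\ell=s\mid X_v=u\}$ has range at most $(1-\alpha)^{\ell-v}$. A standard deviation is at most half the range, so the Cauchy–Schwarz inequality gives

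$$\mathbb P\{X_\ell=s\}\,\big|\mathbb E\{U\mid X_\ell=s\}-\mathbb E\{U\}\big|=\big|\operatorname{Cov}(U,\mathbf 1(X_\ell=s))\big|=\big|\operatorname{Cov}(U,g(X_v))\big|\le\tfrac14(1-\alpha)^{\ell-v}.$$

Dividing by $\mathbb P\{X_\ell=s\}\ge\epsilon$ and using (1) proves (7).

**Lemma 5.2 (Exhaustion Probability)** *For every $\gamma\in(0,1)$, resource $i$ and stage $k$, with probability one,*

$$\mathbb P\{W_{ik}\ge c_i\mid\mathcal G_{r_k}\}\le\exp\Big(-\frac{(1-\gamma)^2\,c_{\min}^2}{2\,(\kappa^\theta+c_{\min})}\Big).$$

*Proof:* Number the $kT$ periods of stages $1,\ldots,k$ from the latest to the earliest. Let $U_p$ indicate that the $p$-th period has a tentative sale using resource $i$, so that $W_{ik}=\sum_pU_p$. For $q<p$, let $\ell\ge v$ be the stages of the $q$-th and $p$-th periods, respectively, and set

$$\rho_{qp}=\mathbf 1(\ell\le K-\theta)\,\frac{(1-\alpha)^{\ell-v}}{2\epsilon}.$$

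We claim that

$$\mathbb E\{U_p\mid\mathcal G_{r_\ell},U_1,\ldots,U_q\}\overset{(a)}{=}\mathbb E\{U_p\mid\mathcal G_{r_\ell}\}\overset{(b)}{\le}\mathbb E\{U_p\mid\mathcal G_{r_k}\}+\rho_{qp}.\tag{8}$$

For $(a)$, the variables $U_1,\ldots,U_q$ are determined by $X_{r_\ell},\ldots,X_K$ and their own seeds. These seeds are independent of the pair formed by the chain and $U_p$.

For $(b)$, if $\ell>K-\theta$, then $r_\ell=r_k$ and equality holds. Otherwise $r_\ell=\ell$ and $r_v=v$, so (7) places $\mathbb E\{U_p\mid\mathcal G_{r_\ell}\}$ within $\rho_{qp}/2$ of $\mathbb E\{U_p\}$. Since $\mathcal G_{r_k}\subseteq\mathcal G_{r_\ell}$, the same is true of its average $\mathbb E\{U_p\mid\mathcal G_{r_k}\}$, which proves $(b)$.

Take expectations in (8) conditional on $\mathcal G_{r_k},U_1,\ldots,U_q$. This shows that (6) holds under the conditional law given any possible value of $(X_{r_k},\ldots,X_K)$. Under this law, $W_{ik}$ has mean at most $\gamma c_i$ by (4). Each stage has $T$ periods, so summing the geometric series shows that Lemma 5.1 applies with

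$$c=c_i,\qquad D=\frac{T}{2\epsilon\alpha},\qquad n=(K-\theta)\,T.$$

The result follows because $c_i\ge c_{\min}$ and $b=D\min\{n/c_i,1\}\le\kappa^\theta/(2c_{\min})$. ■

**Proof of Theorem 4.1:**

The first inequality follows from Proposition 3.1. For the second, let $\delta$ be the square root in the theorem. If $\delta+L/c_{\min}\ge1$, then any $\gamma$ works. Otherwise $c_{\min}\ge2$ and $\delta\in(0,1)$, and we take $\gamma=1-\delta$. Lemma 5.2 then allows $\beta=1/c_{\min}$ in (5), so

$$\frac{\mathsf{APX}^\theta}{Z^\theta_{\mathsf{LP}}}\ge(1-\delta)\Big(1-\frac{L}{c_{\min}}\Big)\ge1-\delta-\frac{L}{c_{\min}}.\quad■$$

## 6. Conclusions

The guarantee rests on the tower property, the covariance estimate (7) and the telescoping step in Lemma 5.1. Two further results follow from the same proof, under the same assumptions.

First, we used only that $h_k$ is nondecreasing and that $h_k\le r_k$. Taking $h_k=r_k$ gives the linear program and the policy with varying histories in Theorem 6.2 of Li et al. (2025). That theorem therefore also holds with the improved constants.

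Second, each $\rho_{qp}$ in (6) can be capped at one. Splitting the geometric series after $\lceil\log(1/\epsilon)/\alpha\rceil$ terms shows that we may then take $D=T\,(2+\log(1/\epsilon))/\alpha$. Theorem 4.1 thus remains true when the factor $1/\epsilon$ in $\kappa^\theta$ is replaced by $4+2\log(1/\epsilon)$.

## References

Chung, K.-M., H. Lam, Z. Liu, M. Mitzenmacher. 2012. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. *Proceedings of the 29th Symposium on Theoretical Aspects of Computer Science* 124–135.

Dobrushin, R. L. 1956. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications* **1**(1) 65–80.

Feng, Y., R. Niazadeh, A. Saberi. 2024. Technical note – Near-optimal Bayesian online assortment of reusable resources. *Operations Research* **72**(5) 1861–1873.

Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* **45**(1) 24–41.

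Jiang, J. 2023. Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

Lezaud, P. 1998. Chernoff-type bound for finite Markov chains. *Annals of Applied Probability* **8**(3) 849–867.

Li, W., P. Rusmevichientong, H. Topaloglu, J. Zhang. 2025. History-dependent fluid approximations and performance guarantees for revenue management with Markov-modulated demands. Manuscript dated January 21, 2025.

Rio, E. 2017. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Saks, M., A. Srinivasan, R. Valieva. 2026. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

Samson, P.-M. 2000. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability* **28**(1) 416–461.

Zanetti, L. 2026. Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445.
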